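\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}
\newcommand{\ceq}{\coloneqq}
\newcommand{\rmRe}{\mathrm{Re}}
\begin{document}
\begin{frontmatter}

\title{The Waterbed Effect of Discretization: A Sharp Fast-Sampling Limit for Non-Amplifying Disturbance Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous-time loop of relative degree one can suppress harmonics without amplifying other disturbances.
For the quasiperiodic disturbance observer, this was recently explained by a Bode-like integral equal to $-\pi K/2$, where $K$ is the high-frequency loop gain, and the effect of the discretization method was left open.
This paper studies that effect as the sampling time $T$ tends to zero, for scalar rational minimum-phase plants without open right-half-plane poles.
Every discretization based on point samples of the output has an $L^2$ sensitivity gain of at least $1+v_mKT/2-o(T)$.
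The constant $v_m$ is explicit and depends only on the relative degree $m$ of the plant; for example, $v_2=1+1/\sqrt{12}$.
The bound covers nonlinear and time-varying controllers, arbitrary holds, and self-triggered sampling.
For every design whose sensitivity is at most one, an explicit linear controller with a zero-order hold attains it.
For linear time-invariant controllers with that hold, the least gain compatible with given attenuation on harmonic bands is also found to first order.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Feedback that attenuates disturbances at some frequencies usually amplifies them at others.
For a rational open-loop transfer function $\Gamma(s)$ with a stable sensitivity function $S\ceq1/(1+\Gamma)$, this waterbed effect is measured by the integral of $\ln|S|$ (\cite{Bode1945,Freudenberg1985}).
When $K\ceq\lim_{s\to+\infty}s\Gamma(s)$ is positive, the integral contains the term $-\pi K/2$, and $|S|\leq1$ becomes possible.

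The quasiperiodic disturbance observer (QDOB) of \cite{Muramatsu2025} uses this freedom to suppress wide bands around the harmonics of a period $L$.
Its loop is
\begin{align}
	\label{eq:QDOB}
	\Gamma(s)=\frac{1+\Phi(s)}{1-\Phi(s)}\frac{K}{s+\omega_\mathrm{b}},\quad K=\frac{\omega_\mathrm{b}\omega_\mathrm{c}L}{2},
\end{align}
where $\omega_\mathrm{b},\omega_\mathrm{c}>0$ and the filter $\Phi$ is a finite weighted sum of positive delays.
\cite{Muramatsu2026} proved that its Bode-like sensitivity integral is $\delta_\mathrm{ct}=-\pi K/2$, and that the integral remains negative for its backward Euler representation.
That work lists the waterbed effect of discretization methods as an unsolved problem.

The backward Euler representation has direct feedthrough.
A loop closed through a sampler, a hold, and a strictly proper plant has none, so its discrete-time Bode integral is nonnegative (\cite{Sung1988,Mohtadi1990}).
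Some amplification is therefore to be expected.
The question is how much of it remains under the best possible discretization.

Several results bear on this question.
\cite{Freudenberg1995} derived integral constraints for linear sampled-data loops.
\cite{Braslavsky1998} computed the $L^2$-induced norm of their sensitivity operator, and \cite{Ito2010} studied its minimization.
\cite{Oishi1997} gave conditions under which the best sampled-data performance converges to the analog one.
These works concern linear periodic controllers.
A loss of $KT/2$ also appears in the passivity condition of \cite{Colgate1997} for a sampled virtual spring, which corresponds to relative degree one here.
Uniform sampling was shown to be $H^\infty$ optimal by \cite{Mirkin2017}, whose sampler may process the continuous output, and by \cite{Antunes2023}, whose sampler reads the full state.
In both settings only the longest sampling interval matters.
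With point samples of the output and relative degree above one, the earlier sampling instants matter as well.

This paper shows that the least $L^2$ gain with which a non-amplifying design can be discretized is
\begin{align}
	\label{eq:law}
	1+\frac{v_m}{2}KT+o(T),\quad T\to0,
\end{align}
for the minimum-phase plants of Section~\ref{sec:pre}, with $v_m$ given by \eqref{eq:vm}.
The lower bound holds for all deterministic controllers that use point samples at a mean rate of at most $1/T$.
It applies to \eqref{eq:QDOB} whether or not that loop is exactly non-amplifying, and its first-order term is then $v_m|\delta_\mathrm{ct}|T/\pi$.
Thus, the negative integral that removes the tradeoff in continuous time sets a floor on the amplification after sampling.
To our knowledge, both the sharp constant for $m\geq2$ and its validity beyond linear periodic controllers are new.

\section{Preliminaries}\label{sec:pre}
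Consider the plant $y=P(u+d)$, initially at rest, with input $u$, disturbance $d$, and real coprime transfer function
\begin{align}
	\label{eq:plant}
	P(s)=\frac{\prod_{i=1}^{n-m}(s-z_i)}{\prod_{i=1}^{n}(s-p_i)},\quad m\geq1.
\end{align}
Throughout, $\rmRe[z_i]<0$ and $\rmRe[p_i]\leq0$.
The leading coefficient has been normalized by scaling $y$.
An analog loop leaves the residual disturbance $d+u=Sd$.

\begin{defn}
	\label{def:design}
	A \emph{design with high-frequency gain} $K>0$ is the Laplace transform $\Gamma$ of a real, measurable, exponentially bounded function $\gamma$ with $\gamma(0^+)=K$.
	It is \emph{non-amplifying} if $S=1/(1+\Gamma)$ extends analytically to $\rmRe[s]>0$ with $|S|\leq1$.
\end{defn}

Expanding $1/(1-\Phi)$ in a geometric series shows that \eqref{eq:QDOB}, with a fixed filter $\Phi$, is a design.
Every positive-real design is non-amplifying.
An example with exact harmonic rejection is $\sum_{|i|\leq N}1/(s-ji\omega_0)$, where $\omega_0\ceq2\pi/L$.
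For any design, the impulse response $q$ of $1-S$ solves $q=\gamma-\gamma*q$.
Hence the input produced by the step $d\equiv1$ is continuous and satisfies
\begin{align}
	\label{eq:step}
	u_0(t)=-\int_0^tq(r)dr=-Kt+o(t),\quad t\to0^+.
\end{align}

\begin{defn}
	\label{def:controller}
	A \emph{sampled-data controller with sampling time} $T$ reads $y$ at instants $0=t_0<t_1<\cdots$ with $t_k\geq kT$.
	The instant $t_{k+1}$ and the square-integrable input $u|_{[t_k,t_{k+1})}$ are arbitrary functions of $y(t_0),\ldots,y(t_k)$.
	Its \emph{gain} is the least $M\in[0,\infty]$ such that
	\begin{align}
		\label{eq:gain}
		\|d+u\|_{L^2(0,t)}\leq M\|d\|_{L^2(0,t)}
	\end{align}
	for all $t>0$ and all $d\in L^2(0,t)$.
\end{defn}

\begin{defn}
	\label{def:disc}
	A \emph{discretization} of a design is a family of sampled-data controllers, one for each small $T$, whose inputs $u_T$ under $d\equiv1$ converge to $u_0$ in $L^2$ on bounded intervals as $T\to0$.
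\end{defn}

The constant of this paper comes from the factorization
\begin{subequations}
	\label{eq:EF}
\begin{align}
	E(\Omega)&\ceq\sum_{k\in\mathbb{Z}}\left(\frac{\sin(\Omega/2)}{\Omega/2+\pi k}\right)^{2m}=|\Pi(e^{-j\Omega})|^2\\
	\Pi(\zeta)&\ceq\prod_{i=1}^{m-1}\frac{1+\mu_i\zeta}{1+\mu_i},\quad 0<\mu_i<1.
\end{align}
\end{subequations}
The numbers $-\mu_i$ are the roots in $(-1,0)$ of the Euler--Frobenius polynomial of degree $2m-2$ (\cite{Schoenberg1973}).
For $m=2$, this polynomial is $\zeta^2+4\zeta+1$.
Define
\begin{align}
	\label{eq:vm}
	v_m\ceq\frac{m+1}{2}-\Pi'(1)=1+\frac12\sum_{i=1}^{m-1}\frac{1-\mu_i}{1+\mu_i}.
\end{align}

Discrete-time transfer functions are written in the delay variable $\zeta=z^{-1}$.
A controller is called \emph{standard} if $t_k=kT$, the hold is of order zero, and the sequences obey $u=-C(\zeta)y$ for a real power series $C$.
Let $P_\mathrm{d}(\zeta)$ be the zero-order-hold equivalent of $P$, and let $\tilde S\ceq1/(1+CP_\mathrm{d})$.

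Assume from now on that $T\max_i|p_i|<\pi$.
Put $a(\zeta)\ceq\prod_i(1-e^{p_iT}\zeta)$ and $\nu_k\ceq(\Omega+2\pi k)/T$ for $|\Omega|\leq\pi$.
The impulse response of $a(e^{-sT})P(s)$ is bounded and has compact support.
Hence $\sum_k|a(e^{-j\Omega})P(j\nu_k)|^2$ is a trigonometric polynomial, and it is positive because its term $k=0$ does not vanish.
It equals $|F_a(e^{-j\Omega})|^2$ for a real polynomial $F_a$ without zeros in the closed unit disk.
Set
\begin{align}
	\label{eq:FW}
	F\ceq F_a/a,\quad W\ceq P_\mathrm{d}/F,
\end{align}
so that $|F(e^{-j\Omega})|^2=\sum_k|P(j\nu_k)|^2$.
The function $W$ is analytic on the closed disk, and $W(0)=0$.
An explicit substitute for $F$ is
\begin{align}
	\label{eq:F0}
	F_0\ceq\Pi\frac{\prod_i\chi_{z_i}}{\prod_i\chi_{p_i}},\quad
	\chi_\alpha(\zeta)\ceq\frac{e^{-\alpha T/2}-e^{\alpha T/2}\zeta}{T}.
\end{align}
Finally, let $\hat F\ceq F_0\max_{|\zeta|=1}|F/F_0|$.
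For $P=1/s^m$, one can take $F=F_0=\hat F=T^m\Pi/(1-\zeta)^m$.

\begin{rem}
	Definition~\ref{def:controller} admits computation delays, generalized holds, and instants chosen from past samples.
	A fixed anti-aliasing filter can be counted as part of $P$.
	Sensors that watch $y$ continuously in order to trigger a sample are not covered.
\end{rem}

\section{Waterbed Effect of Discretization}
\subsection{Main Results}
Three lemmas precede the theorems.
The first supplies a pulse of unit area and small energy that the samples cannot detect.
\begin{lem}
	\label{lem:pulse}
	For each $v\in(0,v_m)$, there is a positive integer $A$ with the following property.
	Let $l\geq0$ and $0<x_1<\cdots<x_l$ satisfy $x_{l+1-i}\leq A-i$ for $1\leq i\leq l$.
	Then some $b\in L^2(0,A)$ satisfies $\int_0^Ab=1$, $\|b\|^2\leq1/v$, and
	\begin{align}
		\int_0^{x_i}(x_i-r)^{m-1}b(r)dr=0,\quad 1\leq i\leq l.
	\end{align}
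\end{lem}
\begin{pf}
	See Appendix~\ref{app:pulse}.
\end{pf}

The second identifies $v_mT$ as the delay of $W$.
Euler--Frobenius polynomials are known to describe the limiting zeros of sampled plants and spectra (\cite{Astrom1984,Wahlberg1988}); here an error of second order is needed.
\begin{lem}
	\label{lem:delay}
	As $T\to0$, $|F/F_0|=1+O(T^2)$ uniformly on the closed unit disk.
	Uniformly on bounded subsets of $\rmRe[s]\geq0$, $P(s)/\hat F(e^{-sT})\to1$ and
	\begin{align}
		\label{eq:delay}
		(P_\mathrm{d}/\hat F)(e^{-sT})=1-v_mTs+O(T^2).
	\end{align}
\end{lem}
\begin{pf}
	See Appendix~\ref{app:delay}.
\end{pf}

The third describes all standard controllers with a given gain.
It rests on the rank-one structure used by \cite{Braslavsky1998} and is close in substance to the discrete-time reductions of \cite{Ito2010}.
\begin{lem}
	\label{lem:param}
	Let $M>1$.
	A standard controller has gain at most $M$ if and only if
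	\begin{align}
		\label{eq:param}
		C=\frac{(M-M^{-1})\varphi}{F-MP_\mathrm{d}\varphi}
	\end{align}
	for a real power series $\varphi$ that converges in the open unit disk and satisfies $|\varphi|\leq1$ there.
	Moreover, $|W|\leq1$ in the disk, and for such a controller $X\ceq FC\tilde S$ satisfies
	\begin{align}
		\label{eq:SX}
		\varphi=\frac{MX}{M^2-\tilde S},\quad
		\tilde S=1-XW=M\frac{1-MW\varphi}{M-W\varphi}.
	\end{align}
\end{lem}
\begin{pf}
	See Appendix~\ref{app:param}.
\end{pf}

\begin{thm}
	\label{thm:lower}
	Consider the plant \eqref{eq:plant} and any design with high-frequency gain $K$.
	The gains $M_T$ of every discretization satisfy
	\begin{align}
		\label{eq:lower}
		\liminf_{T\to0}\frac{M_T-1}{T}\geq\frac{v_mK}{2}.
	\end{align}
\end{thm}
\begin{pf}
	See Appendix~\ref{app:lower}.
\end{pf}

\begin{thm}
	\label{thm:upper}
	Consider the plant \eqref{eq:plant} and a non-amplifying design $\Gamma$ with high-frequency gain $K$.
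	Suppose $\beta\ceq v_mKT/4<1$, and put
	\begin{subequations}
		\label{eq:optimal}
	\begin{align}
		M&\ceq\frac{1+\beta}{1-\beta},\quad Y(s)\ceq1+\frac{2}{\Gamma(s)}-\frac{2s}{K}\\
		\varphi_0(\zeta)&\ceq\frac{1-\beta Y((1-\zeta)/T)}{1+\beta Y((1-\zeta)/T)}\\
		C&\ceq\frac{(M-M^{-1})\varphi_0}{\hat F-MP_\mathrm{d}\varphi_0}.
	\end{align}
	\end{subequations}
	The standard controller $C$ has gain at most $M=1+v_mKT/2+O(T^2)$.
	For every $d\in L^2(0,\infty)$, its residual $d+u$ converges to $Sd$ in $L^2(0,\infty)$ as $T\to0$.
	In particular, \eqref{eq:optimal} is a discretization with equality in \eqref{eq:lower}.
\end{thm}
\begin{pf}
	See Appendix~\ref{app:upper}.
\end{pf}

The last theorem prescribes only the harmonic suppression and leaves the design free.
\begin{thm}
	\label{thm:band}
	Consider the plant \eqref{eq:plant}.
	Fix $N\in\mathbb{Z}_{\geq0}$, $0<\rho<\omega_0/2$, and $0<\varepsilon<1$, and let $\mathcal H\ceq\bigcup_{|i|\leq N}[i\omega_0-\rho,i\omega_0+\rho]$.
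	Let $M_T^*$ be the infimum of the gains of the finite-gain standard controllers with $|\tilde S(e^{-j\omega T})|\leq\varepsilon$ for almost all $\omega\in\mathcal H$.
	Then, as $T\to0$,
	\begin{align}
		\label{eq:band}
		M_T^*=1+\frac{v_m}{\pi}(2N+1)\rho T\ln\frac1\varepsilon+o(T).
	\end{align}
\end{thm}
\begin{pf}
	See Appendix~\ref{app:band}.
\end{pf}

By Theorem~\ref{thm:lower}, a QDOB can have a discretization with $M_T\leq1+cT$ only if $|\delta_\mathrm{ct}|\leq\pi c/v_m$.
Its bands of half-width $\rho$ are set through $K=\omega_\mathrm{b}\tan(\pi\rho/\omega_0)$, so widening them raises the floor \eqref{eq:lower} under every discretization method.
Theorem~\ref{thm:upper} shows that, for non-amplifying designs, nonlinearity, generalized holds, and irregular sampling bring no first-order advantage.
Its controller is rational whenever $\Gamma$ is rational.

\subsection{Numerical Results}
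The numbers below are evaluations of the formulas, not simulations.
Table~\ref{tab:v} compares $v_m$ with the constant $\tilde v_m$ that a purely discrete-time analysis gives for $P=1/s^m$.
Such an analysis uses only $|\tilde S|\leq M$ and the condition $\tilde S=1$ at the zeros of $P_\mathrm{d}$ in the open disk.
This replaces $W$ by its inner factor in Appendix~\ref{app:band} and gives $\tilde v_m=1+\sum(1-\lambda)/(1+\lambda)$, summed over the zeros $-\lambda\in(-1,0)$ of $P_\mathrm{d}$.
The difference $v_m-\tilde v_m$ is due to intersample behavior.

\begin{table}[t]
	\caption{Sharp constant $v_m$ and discrete-time constant $\tilde v_m$.}\label{tab:v}
	\begin{center}
		\begin{tabular}{ccccc}
			\hline
			$m$&1&2&3&4\\
			\hline\hline
			$v_m$&1&1.289&1.658&2.033\\
			$\tilde v_m$&1&1&1.577&1.816\\
			\hline
		\end{tabular}
	\end{center}
\end{table}

For the motion-control plant $P=1/s^2$ and the design $\Gamma=K/s$, one has $Y=1$, and \eqref{eq:optimal} reduces to
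\begin{align}
	C=\frac{K}{(1+\beta)^2}\frac{1-\zeta}{T}\frac{1+\lambda}{1+\lambda\zeta},\quad\lambda=\frac{3-\sqrt3}{2}.
\end{align}
This differentiator, with $\lambda\approx0.634$, lies between backward Euler ($\lambda=0$) and Tustin ($\lambda=1$).
Its excess gain is about $0.644KT$.
The next proposition shows that the algorithm of \cite{Muramatsu2025} stays above this value.
Its hypothesis holds if the discrete filters $\tilde\Phi$ are uniformly bounded on the disk and their pure delay, counted in samples, tends to infinity.

\begin{prop}
	\label{prop:euler}
	Let $P=1/s^2$, fix $K,\omega_\mathrm{b}>0$, and take the standard controllers
	\begin{align}
		C=\frac{1+\tilde\Phi}{1-\tilde\Phi}\,\frac{K(1-\zeta)^2}{T(1+\omega_\mathrm{b}T-\zeta)},
	\end{align}
	where $\tilde\Phi(\zeta)\to0$ as $T\to0$ for each $|\zeta|<1$.
	Their gains satisfy
	\begin{align}
		\liminf_{T\to0}\frac{M_T-1}{KT}\geq\frac{1+\sqrt{13/12}}{2}\approx1.020.
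	\end{align}
\end{prop}
\begin{pf}
	Suppose $M_T\leq M\ceq1+cKT$ along a sequence $T\to0$, where $c>0$.
	Lemma~\ref{lem:param} gives $M|X|\leq|M^2-1+XW|$ in the open disk.
	There $W=\zeta(1+\zeta)/(2\Pi)$ and $X/(KT)\to x\ceq\Pi/(1-\zeta)$.
	Hence $|x|\leq|2c+xW|$, and by continuity this also holds at $\zeta=e^{-j\Omega}\neq1$.
	At such a point, $E=(2+\cos\Omega)/3$ gives $|x|^2(1-|W|^2)=1/12$, and $\rmRe[xW]=-\cos^2(\Omega/2)$.
	Letting $\Omega\to0$ yields $4c^2-4c\geq1/12$.
\end{pf}

Setting $\mathrm{P}_2$ of \cite{Muramatsu2026} has $\omega_0=1$ rad/s, $\rho=0.25$ rad/s, $K=100$ rad/s, and $T=1$ ms.
For $P=1/s^2$, the first-order terms of the lower bounds on the excess gain are $6.4\%$ for every discretization and $10.2\%$ for backward Euler.
The first-order term of \eqref{eq:band} for 3 dB suppression with $N=9$ is only $0.07\%$.
At this order, most of the amplification comes from the large value of $\omega_\mathrm{b}$ and is not required by the harmonic bands.

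\section{Conclusion}
For the plants \eqref{eq:plant}, no discretization based on point samples preserves the avoidance of the sensitivity tradeoff.
The unavoidable excess gain is $v_mKT/2$ to first order, and \eqref{eq:optimal} attains it for every non-amplifying design.
For standard controllers, \eqref{eq:band} gives the corresponding cost of the number, width, and depth of the harmonic bands.
The matching of the bounds is asymptotic and assumes an exact plant model.
The second-order term and the effect of modeling errors are not determined here.

\appendix
\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
Let $f_x(r)\ceq(x-r)^{m-1}$ for $r<x$ and $f_x(r)\ceq0$ otherwise.
Let $\varrho\ceq1-\sum_ic_if_{x_i}$ be the residual of the orthogonal projection of $1$ onto $\mathrm{span}\{f_{x_i}\}$ in $L^2(0,A)$, and put
\begin{align}
	V(x_1,\ldots,x_l)\ceq\|\varrho\|^2=\int_0^A\varrho.
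\end{align}
It suffices to prove $V\geq v$, since $b=\varrho/V$ then has the required properties.

\emph{Step 1: equally spaced points.}
Let $U$ be a sum of $m$ independent variables uniform on $[0,1]$.
The density $B_k$ of $k-U$ is the cardinal B-spline supported on $[k-m,k]$.
We use the following standard facts (\cite{Schoenberg1973}):
\begin{itemize}
	\item $\sum_kB_k=1$ and $\sum_k\langle B_0,B_k\rangle e^{jk\Omega}=E(\Omega)$;
	\item on an interval $(i,i+1)$, $i\in\mathbb{Z}$, the $m$ nonzero B-splines form a basis of the polynomials of degree less than $m$;
	\item $f_k$ is a locally finite combination of the $B_i$ with $i\leq k$.
\end{itemize}
Write $1/\Pi(\zeta)=\sum_{i\geq0}g_i\zeta^i$.
The $g_i$ decay exponentially, $\sum g_i=1$, and $\sum ig_i=-\Pi'(1)$.
By \eqref{eq:EF}, the functions $\psi_k\ceq\sum_ig_iB_{k-i}$ are orthonormal in $L^2(\mathbb{R})$.
They sum to $1$, and $\psi_k$ vanishes on $(k,\infty)$ and decays exponentially to the left.
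Define, for $r<0$,
\begin{align}
	\label{eq:bstar}
	b_*(r)\ceq\sum_{k\geq0}\psi_k(r)=1-\sum_{k<0}\psi_k(r),
\end{align}
and $b_*(r)\ceq0$ for $r\geq0$.
By the first expression, $b_*$ decays exponentially and is orthogonal to $\psi_k$ for all $k<0$, hence to $B_k$ for all $k<0$.
The second expression then gives $\|b_*\|^2=\int b_*$.
Since $\Pr(U>k)+\Pr(U>m-k)=1$, we have $\sum_{k\geq0}\Pr(U>k)=(m+1)/2$.
Therefore,
\begin{align}
	\int b_*&=\sum_{i\geq0}g_i\sum_{k\geq0}\Pr(U>k-i)\notag\\
	&=\sum_{i\geq0}g_i\left(i+\frac{m+1}{2}\right)=v_m.
\end{align}

For $A>m$, let $b_A$ equal $b_*$ on $(1-A,0)$, a polynomial of degree less than $m$ on $(-A,1-A)$, and zero elsewhere.
Choose the polynomial so that $\langle b_A,B_k\rangle=0$ for the $m$ indices $1-A\leq k\leq m-A$.
This is possible by the basis property, and the polynomial is exponentially small in $A$.
For every other $k<0$, the support of $B_k$ lies in $(-\infty,-A]$ or in $[1-A,0]$, so again $\langle b_A,B_k\rangle=0$.
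Thus $b_A(\cdot-A)$ is orthogonal to $f_1,\ldots,f_{A-1}$ in $L^2(0,A)$.
The Cauchy--Schwarz inequality gives
\begin{align}
	V(1,\ldots,A-1)\geq\frac{(\int b_A)^2}{\|b_A\|^2}\to v_m,\quad A\to\infty.
\end{align}
Fix $A$ such that $V(1,\ldots,A-1)\geq v$.

\emph{Step 2: $V$ is nonincreasing in each $x_i$.}
For $m=1$, $V=A-x_l$.
Let $m\geq2$.
The map $x\mapsto f_x\in L^2(0,A)$ is continuously differentiable, and the $f_{x_i}$ are linearly independent.
Put $\eta(x)\ceq\langle f_x,\varrho\rangle$, so that $\eta(x_k)=0$ for all $k$.
The derivatives of the $c_k$ then drop out of the derivative of $V$, leaving
\begin{align}
	\label{eq:dV}
	\partial V/\partial x_i=-2c_i\eta'(x_i).
\end{align}
The kernel $f_x(r)$ is totally positive: $\det[f_{\xi_i}(r_k)]\geq0$ for all increasing sequences $(\xi_i)$ and $(r_k)$ (\cite{Karlin1968}).
This remains true when the last $\xi_i$ is $\infty$, with $f_\infty\ceq\lim_{x\to\infty}f_x/x^{m-1}=1$.
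By the integral Cauchy--Binet formula,
\begin{align}
	\label{eq:TP}
	\det[\langle f_{\xi_i},f_{\xi'_k}\rangle]\geq0
\end{align}
for all increasing sequences $(\xi_i)$ and $(\xi'_k)$ in $(0,\infty]$.

Let $\Delta>0$ be the Gram determinant of the $f_{x_i}$.
By Cramer's rule, $c_i\Delta$ is the same determinant with $f_\infty$ in column $i$.
Moving that column to the end and using \eqref{eq:TP} gives $(-1)^{l-i}c_i\geq0$.
Likewise, $\eta(x)\Delta$ is the Gram determinant bordered by the row $f_x$ and the column $f_\infty$.
For $x$ slightly above $x_i$, sorting the rows gives $(-1)^{l-i}\eta(x)\geq0$, and hence $(-1)^{l-i}\eta'(x_i)\geq0$.
So \eqref{eq:dV} is nonpositive.

Now increase $x_l$ to $A-1$, then $x_{l-1}$ to $A-2$, and so on, and finally add the missing integer points.
None of these operations increases $V$.
Hence $V(x_1,\ldots,x_l)\geq V(1,\ldots,A-1)\geq v$.

\section{Proof of Lemma~\ref{lem:delay}}\label{app:delay}
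Let $\mathrm{shc}(x)\ceq\sinh(x)/x$ and
\begin{align}
	D(x,T)\ceq\frac{\prod_i\mathrm{shc}((x-p_iT)/2)}{\prod_i\mathrm{shc}((x-z_iT)/2)}.
\end{align}
From $\chi_\alpha(e^{-sT})=e^{-sT/2}(s-\alpha)\,\mathrm{shc}((s-\alpha)T/2)$, we get
\begin{align}
	\label{eq:F0D}
	F_0(e^{-sT})=\Pi(e^{-sT})e^{msT/2}P(s)/D(sT,T).
\end{align}
Consequently, at $\zeta=e^{-j\Omega}$,
\begin{align}
	\label{eq:ratio}
	\left|\frac{F}{F_0}\right|^2=\frac{|D(j\Omega,T)|^2}{E(\Omega)}\Bigg(1+\sum_{k\neq0}\frac{|P(j\nu_k)|^2}{|P(j\nu_0)|^2}\Bigg).
\end{align}
The function $|D(j\Omega,T)|^2$ is smooth and positive for $|\Omega|\leq\pi$ and small $|T|$.
It is even in $T$, because the poles and zeros are closed under conjugation.
It therefore equals $\mathrm{shc}(j\Omega/2)^{2m}(1+O(T^2))$ uniformly in $\Omega$.

The rational function $|P(j\nu)|^{-2}$ is even in $\nu$ and has no real poles, so it equals $\nu^{2m}+O(1+\nu^{2m-2})$.
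Uniformly in $\Omega$ and $k\neq0$, this gives
\begin{subequations}
\begin{align}
	T^{2m}|P(j\nu_0)|^{-2}&=\Omega^{2m}+O(T^2)\\
	T^{-2m}|P(j\nu_k)|^2&=(\Omega+2\pi k)^{-2m}(1+O(T^2)).
\end{align}
\end{subequations}
The bracket in \eqref{eq:ratio} is thus $E(\Omega)/\mathrm{shc}(j\Omega/2)^{2m}+O(T^2)$, and $|F/F_0|=1+O(T^2)$ on the unit circle.
Since $F/F_0$ has no zeros or poles in the closed disk, the maximum principle extends the estimate to the disk.
In particular, $\hat F=(1+O(T^2))F_0$.

Next, use the absolutely convergent aliasing formula
\begin{align}
	\label{eq:alias}
	P_\mathrm{d}(e^{-sT})=\frac{1-e^{-sT}}{T}\sum_{k\in\mathbb{Z}}\frac{P(s+2\pi jk/T)}{s+2\pi jk/T}.
\end{align}
On a bounded subset of $\rmRe[s]\geq0$, the terms with $k\neq0$ sum to $O(T^{m+1})$, and $1/P$ is bounded.
Hence $P_\mathrm{d}(e^{-sT})/P(s)=e^{-sT/2}+O(T^2)$.
Also $D(sT,T)=1+O(T^2)$ there.
By \eqref{eq:F0D}, $P/\hat F\to1$ and
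\begin{align}
	\frac{P_\mathrm{d}}{\hat F}(e^{-sT})=\frac{e^{-(m+1)sT/2}}{\Pi(e^{-sT})}+O(T^2).
\end{align}
With $\Pi(1)=1$ and \eqref{eq:vm}, this is \eqref{eq:delay}.

\section{Proof of Lemma~\ref{lem:param}}\label{app:param}
We first show that a finite gain forces $X\in H^\infty$, that is, $X$ is bounded and analytic in the disk.
Since $T\max_i|p_i|<\pi$, sampling preserves the observability of a minimal realization of $P$.
As the state at time $T$ varies, the sampled free responses therefore run through all $\zeta\,r(\zeta)/a(\zeta)$ with $r$ a polynomial of degree less than $n$.
Every state is reachable at time $T$, so some $d_1$ supported in $[0,T]$ makes the samples of $Pd_1$ equal to $\zeta/a$.
The disturbance $\sum_{k\geq0}\xi_kd_1(\cdot-kT)$ produces the input sequence $-\zeta X\xi/F_a$.
A finite gain makes this map bounded on $\ell^2$, whence $X\in H^\infty$.

Let $X\in H^\infty$.
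The input sequence is obtained by applying $-X/F_a$ to the samples of $a(e^{-sT})P(s)d$.
Hence the map $d\mapsto u$ is bounded, causal, and $T$-periodic on $L^2(\mathbb{R})$, and the gain is the norm of $d\mapsto d+u$ on that space.
Following \cite{Araki1996}, collect the Fourier transforms at the frequencies $\nu_k$ into columns $\mathbf d(\Omega)$ and $\mathbf u(\Omega)$.
Then
\begin{align}
	\label{eq:FR}
	\mathbf u=-X\mathbf h\mathbf p\,\mathbf d,\quad
	\mathbf h_k\ceq\frac{1-e^{-j\Omega}}{j\nu_kT},\quad
	\mathbf p_k\ceq\frac{P(j\nu_k)}{F},
\end{align}
where $X$ and $F$ are evaluated at $e^{-j\Omega}$.
The column $\mathbf h$ and the row $\mathbf p$ have unit norm, and $\mathbf p\mathbf h=W$ by \eqref{eq:alias}.
Thus $|W|\leq1$, and the gain is $\operatorname{ess\,sup}_\Omega\|I-X\mathbf h\mathbf p\|$.

Take a two-dimensional subspace containing $\mathbf h$ and $\mathbf p^*$.
The operator $I-X\mathbf h\mathbf p$ preserves it and is the identity on its orthogonal complement.
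On the subspace, it has determinant $1-XW=\tilde S$ and squared Frobenius norm $2\rmRe[\tilde S]+|X|^2$.
Its singular values $\sigma_1\geq\sigma_2$ therefore satisfy
\begin{align}
	(M^2-\sigma_1^2)(M^2-\sigma_2^2)=|M^2-\tilde S|^2-M^2|X|^2.
\end{align}
The kernel of $\mathbf p$ contains a nonzero vector of the subspace, so $\sigma_2\leq1<M$.
Hence the gain is at most $M$ if and only if
\begin{align}
	\label{eq:test}
	M|X|\leq|M^2-\tilde S|\quad\text{a.e. on the unit circle}.
\end{align}

If \eqref{eq:test} holds, then $|\tilde S|=\sigma_1\sigma_2\leq M<M^2$ on the circle, and hence in the disk.
So $\varphi\ceq MX/(M^2-\tilde S)$ lies in $H^\infty$ with $|\varphi|\leq1$.
Solving for $X$ gives
\begin{align}
	\label{eq:X}
	X=\frac{(M^2-1)\varphi}{M-W\varphi},
\end{align}
and \eqref{eq:SX} and \eqref{eq:param} follow from $\tilde S=1-XW$ and $C=X/(F\tilde S)$.
Conversely, \eqref{eq:param} defines a power series because $P_\mathrm{d}(0)=0$.
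It leads to \eqref{eq:X} and \eqref{eq:SX}, so $X\in H^\infty$ and \eqref{eq:test} holds.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Comparing disturbances with identical samples is a familiar device for lower bounds; see, for example, \cite{Zapf2026}.
Here a step first drives the input away from zero, and an undetected pulse with the sign of that input is then added.

Suppose that $M_T^2\leq1+cT$ along a sequence $T\to0$, where $c>0$.
It suffices to show $c\geq v_mK$.
Fix $v\in(0,v_m)$, the integer $A$ of Lemma~\ref{lem:pulse}, $\theta\in(0,1)$, and $t_*>0$.
Put $\tau\ceq\theta T$ and $\delta\ceq(1-\theta)t_*/2$.

\emph{Step 1: choice of the time.}
Let $t_k$ be the sampling instants under $d\equiv1$, and put
\begin{align}
	J(t)\ceq t-\tau\,\#\{k\geq1\mid t_k<t\}.
\end{align}
This function starts at zero and has unit slope between downward jumps.
Since $t_k\geq kT$, we have $J(t_*)\geq2\delta$.
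The running maximum of $J$ grows, at unit rate, only where $J(t)=\max_{r\leq t}J(r)$.
Hence the set $\mathcal R$ of such $t$ in $[\delta,t_*]$ has measure at least $\delta$.
If $t\in\mathcal R$ and $t_k>0$ is the $i$th latest sampling instant strictly before $t$, then $J(t)\geq J(t_k)$ reads
\begin{align}
	\label{eq:age}
	t_k\leq t-i\tau.
\end{align}
For $A\tau<\delta$, Fubini's theorem gives
\begin{align}
	\int_{\mathcal R}\frac1\tau\int_{t-A\tau}^t|u_T-u_0|^2dr\,dt\leq A\|u_T-u_0\|^2_{L^2(0,t_*)},
\end{align}
and the right-hand side tends to zero.
We can thus choose $t^T\in\mathcal R$ such that, on $I\ceq[t^T-A\tau,t^T]$,
\begin{align}
	\label{eq:local}
	\|u_T-u_0\|_{L^2(I)}=o(\sqrt\tau).
\end{align}
Pass to a subsequence with $t^T\to\bar t\in[\delta,t_*]$.

\emph{Step 2: the pulse.}
Map $I$ affinely onto $[0,A]$.
By \eqref{eq:age}, the sampling instants interior to $I$ satisfy the hypothesis of Lemma~\ref{lem:pulse}.
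Rescaling its function gives $b^0$, supported in $I$, with $\int b^0=1$ and $\|b^0\|^2\leq1/(v\tau)$.
The $m$-fold integral of $b^0$ vanishes at every sampling instant before $t^T$.

The function $1/(s^mP(s))-1$ is strictly proper; let $g$ be its impulse response.
On $[0,t^T]$, put $b_T\ceq b^0+g*b^0$.
Then $Pb_T=s^{-m}b^0$ also vanishes at those instants.
The function $b_T$ is supported in $I$, and Young's inequality gives $\|b_T-b^0\|=O(T)\|b^0\|$.
Therefore,
\begin{align}
	\label{eq:bT}
	\int b_T\to1,\quad\int|b_T|=O(1),\quad T\|b_T\|^2\leq\frac{1+o(1)}{\theta v}.
\end{align}
By \eqref{eq:local}, \eqref{eq:bT}, and the continuity of $u_0$, we obtain $\langle u_T,b_T\rangle\to u_0(\bar t)$.

\emph{Step 3: the energy balance.}
Apply $d\ceq1-\bar t\,b_T$ on $[0,t^T]$.
By induction on $k$, the sampling instants before $t^T$ and the samples taken there are the same as under $d\equiv1$.
The input on $[0,t^T)$ is therefore still $u_T$.
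In $L^2(0,t^T)$, \eqref{eq:gain} gives
\begin{align}
	2\langle u_T,d\rangle\leq\|d+u_T\|^2-\|d\|^2\leq cT\|d\|^2.
\end{align}
Letting $T\to0$ and using \eqref{eq:bT}, we find
\begin{align}
	2\int_0^{\bar t}u_0(r)dr-2\bar t\,u_0(\bar t)\leq\frac{c\,\bar t^{\,2}}{\theta v}.
\end{align}
By \eqref{eq:step}, the left-hand side is $K\bar t^{\,2}+o(\bar t^{\,2})$.
Since $0<\bar t\leq t_*$ and $t_*$ is arbitrary, $c\geq\theta vK$.
Letting $\theta\to1$ and $v\to v_m$ completes the proof.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Since $S$ is not constant, $|S|<1$ for $\rmRe[s]>0$.
Hence
\begin{align}
	Z\ceq\frac{1+S}{1-S}=1+\frac2\Gamma
\end{align}
is analytic there with positive real part.
The initial value theorem gives $Z(\sigma)/\sigma\to2/K$ as $\sigma\to+\infty$.
By the Herglotz representation, removing this linear term leaves a function with nonnegative real part, namely $Y=Z-2s/K$.
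By Fatou's theorem, $Y$ has finite nontangential limits $Y(j\omega)$ almost everywhere; see \cite{Garnett1981} for both facts.

The map $\zeta\mapsto(1-\zeta)/T$ sends the disk into the right-half plane, so $|\varphi_0|\leq1$.
Then $\varphi\ceq\varphi_0F/\hat F$ also satisfies $|\varphi|\leq1$, and \eqref{eq:optimal} is \eqref{eq:param} for this $\varphi$.
Lemma~\ref{lem:param} shows that the gain is at most $M$.

For $\omega\neq0$, the point $(1-e^{-j\omega T})/T=j\omega+\omega^2T/2+O(T^2)$ approaches $j\omega$ nontangentially.
Thus $\varphi_0(e^{-j\omega T})=1-2\beta Y(j\omega)+o(T)$ for almost every $\omega$.
Combining this with \eqref{eq:delay} and $v_mT=4\beta/K$ gives
\begin{align}
	\label{eq:w}
	(W\varphi)(e^{-j\omega T})=1-2\beta Z(j\omega)+o(T).
\end{align}
We have $M=1+2\beta+O(T^2)$ and $|1+Z|\geq1$.
At $\Omega=\omega T$, \eqref{eq:SX}, \eqref{eq:X}, and Lemma~\ref{lem:delay} now give
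\begin{subequations}
	\label{eq:limits}
\begin{align}
	\tilde S&\to\frac{Z-1}{Z+1}=S(j\omega)\\
	X\mathbf p_0&=\frac{(M^2-1)\varphi_0}{M-W\varphi}\frac{P}{\hat F}\to\frac{2}{Z+1}=1-S(j\omega).
\end{align}
\end{subequations}

Let $d\in L^2(\mathbb{R})$ have a compactly supported Fourier transform $\hat d$.
For small $T$, only the component $\mathbf d_0$ is nonzero.
By \eqref{eq:FR},
\begin{align}
	2\pi\|d+u-Sd\|^2=\int\Big(&|X\mathbf p_0\mathbf h_0-(1-S)|^2\notag\\
	&+|X\mathbf p_0|^2(1-|\mathbf h_0|^2)\Big)|\hat d|^2d\omega.
\end{align}
Here $\mathbf h_0\to1$, and $|X\mathbf p_0|\leq M+1$ by \eqref{eq:X}.
The integral tends to zero by \eqref{eq:limits} and dominated convergence.
Such disturbances are dense and the gains are uniformly bounded, so the convergence holds for all $d\in L^2$.
Applying it to truncated steps and using causality verifies Definition~\ref{def:disc}.

\section{Proof of Theorem~\ref{thm:band}}\label{app:band}
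\emph{Lower bound.}
Take a controller that meets the specification and has gain at most $M>1$.
By \eqref{eq:SX}, $|\tilde S|\leq M$ and
\begin{align}
	\label{eq:cayley}
	\frac{M-\tilde S}{M+\tilde S}=\frac{M-1}{M+1}\,\frac{1+W\varphi}{1-W\varphi}.
\end{align}
For $0<r<1$, the Poisson--Jensen inequality gives
\begin{align}
	\ln\frac{M}{|\tilde S(r)|}\geq\Lambda\ceq\int_{-\pi}^{\pi}\frac{1-r^2}{|1-re^{j\Omega}|^2}\ln\frac{M}{|\tilde S(e^{-j\Omega})|}\frac{d\Omega}{2\pi}.
\end{align}
At $\zeta=r$, the modulus of the left-hand side of \eqref{eq:cayley} is at least $(M-|\tilde S|)/(M+|\tilde S|)\geq\tanh(\Lambda/2)$.
Hence
\begin{align}
	\label{eq:finite}
	\frac{M-1}{2}\geq\frac{M-1}{M+1}\geq\frac{1-|W(r)|}{1+|W(r)|}\tanh\frac\Lambda2.
\end{align}
Put $r=e^{-\sigma T}$ with $\sigma>0$ fixed.
Lemma~\ref{lem:delay} gives $|W(r)|=1-v_m\sigma T+O(T^2)$.
The logarithm in $\Lambda$ is nonnegative, and it is at least $\ln(1/\varepsilon)$ for $\Omega/T\in\mathcal H$.
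These bounds do not depend on the controller, so
\begin{align}
	\liminf_{T\to0}\frac{M_T^*-1}{T}\geq v_m\sigma\tanh\left(\frac{\ln(1/\varepsilon)}{2\pi}\int_{\mathcal H}\frac{\sigma\,d\omega}{\sigma^2+\omega^2}\right).
\end{align}
As $\sigma\to\infty$, the right-hand side tends to $v_m|\mathcal H|\ln(1/\varepsilon)/(2\pi)$, where $|\mathcal H|=2(2N+1)\rho$.

\emph{Upper bound.}
Take a smooth, even, compactly supported $\ell\geq0$ with $\ell>\ln(1/\varepsilon)$ on $\mathcal H$, and put
\begin{align}
	G(s)\ceq\frac1\pi\int_{\mathbb{R}}\frac{\ell(\nu)}{s-j\nu}d\nu,\quad K\ceq\frac1\pi\int_{\mathbb{R}}\ell(\nu)d\nu.
\end{align}
The function $G$ is continuous on $\rmRe[s]\geq0$, with $\rmRe[G]\geq0$ and $\rmRe[G(j\omega)]=\ell(\omega)$.
Its impulse response is real, continuous, bounded by $K$, and equal to $K$ at zero.
Expanding the exponential shows that $\Gamma\ceq e^G-1$ is a design with high-frequency gain $K$.
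It is non-amplifying because $S=e^{-G}$, and $\max_{\omega\in\mathcal H}|S(j\omega)|<\varepsilon$.

For this design, $Y$ is continuous up to the imaginary axis near $j\mathcal H$.
Hence \eqref{eq:w} and \eqref{eq:limits} hold uniformly on $\mathcal H$, and the controller \eqref{eq:optimal} meets the specification for small $T$.
Theorem~\ref{thm:upper} gives $\limsup_{T\to0}(M_T^*-1)/T\leq v_mK/2$.
Letting $\int\ell$ decrease to $|\mathcal H|\ln(1/\varepsilon)$ proves \eqref{eq:band}.

\end{document}
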